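# The Sample Complexity of Learning from Concealed Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from concealed labels, an annotator is shown $L$ of the $K$ insensitive labels and either selects the true label or answers "none", so the sensitive label is never recorded. Li et al. introduced this setting and proved an estimation error bound for it. We determine its sample complexity up to universal constants, for every nondegenerate hypothesis class, all $K$ and $L$, and every noise level. Besides the Natarajan and DS dimensions, the answer involves a new scale-sensitive dimension attached to the sensitive label. The sample cost of concealment is a factor of order $K/L$ for noiseless data, and it can be larger by an unbounded factor for noisy data. The main tool is a real-valued completion of partial VC classes whose leading Rademacher term has no logarithm.

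## 1 Introduction

Weak supervision is usually adopted because exact labels are expensive. It is also useful when they are private. A respondent who will not admit to smoking may still say that none of a few listed activities applies.

Li et al. [1] formalized this as learning from concealed labels. Their main guarantee [1, Theorem 5] bounds the estimation error by Rademacher complexities and deviation terms. One term has order $(K/L)\sqrt{\ln(2/\delta)/n_s}$, where the number $n_s$ of revealed labels among $n$ examples has mean at most $Ln/K$. That bound is thus of order at least $(K/L)^{3/2}/\sqrt n$. It does not improve when the data are nearly noiseless, and no lower bound accompanies it.

This paper finds how many concealed labels are necessary and sufficient. Our contributions are as follows.

1. We characterize the sample complexity for classification error, with no logarithmic gap (Theorem 7).
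2. We introduce the concealed dimension and show that the dimensions governing supervised learning do not determine the answer (Corollary 8).
3. We construct low-complexity completions of partial VC classes (Lemma 6).
4. For arbitrary bounded losses, we reduce the factor $(K/L)^{3/2}$ to $(K/L)^{1/2}$ (Proposition 4).

Section 2 discusses earlier work, and Section 3 presents the results. Section 4 gives an example, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Related work

### 2.1 Privacy labels and label queries

The closest work is [1]. Su et al. [2] construct risk estimators for random label subsets with yes/no answers. Hanneke et al. [3] and Hutton et al. [4] give dimension-based bounds for realizable learning when the learner chooses the queries. Here the queries are random, the data may be noisy, and one label can never be queried.

### 2.2 Positive and unlabeled learning

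Recovering the risk of an unobserved class by subtraction comes from positive and unlabeled learning [5]. Coudray et al. [6] obtain minimax rates for binary VC classes up to a logarithm. Our new dimension is a multi-class phenomenon: for a class using only the sensitive label and one other, it is the VC dimension.

### 2.3 Supervised multi-class learning

Cohen et al. [7] and Pabbaraju [8] showed that the Natarajan and DS dimensions determine the agnostic sample complexity up to logarithms. X. Li et al. [9] extended this to every noise level. Mathiasen et al. [10] obtained the binary rate without logarithms.

We borrow several ideas. Learning covers, and learning label lists by multiplicative weights, come from [7]. Chaining one-sided covers through identity (6) below appears in online learning in Ashkezari and Ben-David [11]. Partial classes and their binary completions are studied in [12, 13]. Our completion is real-valued and depends on the distribution, and its potential function is suggested by the minimum fragments of Park and Pham [14].

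## 3 Methodology

We first convert concealed data into ordinary examples with a correctable bias. We then state the two constructions used by the learner, followed by the main bound.

### 3.1 Problem setup

Let $K\ge2$, $1\le L\le K$ and $p=L/K$. The label space is $\mathcal Y=[K]\cup\{cl\}$, where $cl$ is the sensitive label. Fix $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, and write $R(f)=P(f(x)\ne y)$. We adopt the usual measurability conventions. Constants in $O$, $\Omega$ and $\Theta$ are universal, and $\mathrm{pl}(t)$ denotes a quantity of size $O(\ln^{O(1)}(et))$.

**Definition 1.** A concealed example is a triple $(x,Y,s)$. Here $(x,y)\sim P$, and $Y$ is an independent uniform $L$-subset of $[K]$. The response is $s=y$ if $y\in Y$, and $s=s_{none}$ otherwise.

The sample complexity $n_{\mathcal H}(\epsilon,\delta,\tau)$ is the least $n$ for which some learner does the following. For every $P$ with $\inf_{\mathcal H}R\le\tau$, it turns $n$ independent concealed examples into a classifier $\hat f$ with $R(\hat f)\le\inf_{\mathcal H}R+\epsilon$, with probability at least $1-\delta$.

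A *pseudo-cube* is a nonempty finite set of label vectors in which every vector has, for each coordinate, a neighbor differing only there. The DS dimension $d_{DS}$ is the largest number of instances on which the patterns of $\mathcal H$ contain a pseudo-cube. The Natarajan dimension $d_N\le d_{DS}$ is defined likewise, using products of two-element sets.

**Definition 2 (Concealed dimension).** For an integer $m\ge1$, let $v(m)$ be the largest $q$ for which there are instances $x_1,\dots,x_q$ and lists $\Lambda_i\subseteq[K]$ of size at most $m$ with the following property. For every $I\subseteq[q]$, some $h\in\mathcal H$ satisfies
$$h(x_i)=cl\quad(i\in I),\qquad h(x_i)\in\Lambda_i\quad(i\notin I).$$

The function $v$ is nondecreasing. For $m\ge K$, it equals the VC dimension of the sets $\{x:h(x)=cl\}$.

### 3.2 Unbiased risk estimator

Fix a guess $g:\mathcal X\to[K]$, and filter each concealed example as follows.

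- If $s\ne s_{none}$, output $(x,s)$.
- If $s=s_{none}$ and $g(x)\in Y$, output $(x,cl)$.
- Otherwise discard the example.

Define
$$\mathcal J=\{(x,y):y\notin\{g(x),cl\}\},\quad \mu_g(A)=P(x\in A,\ \mathcal J),\quad \kappa=\frac{K-L}{K-1},\quad Z=1+\kappa P(\mathcal J).$$
Then $1\le Z\le2$ and $\kappa\le\min\{1,2(1-p)\}$.

**Lemma 3.** Each example is accepted with probability $pZ$, and the accepted examples are independent with law
$$\tilde P=(P+\kappa\,\mu_g\otimes\delta_{cl})/Z.\tag{1}$$
For bounded $u$, the function
$$\tilde u(x,y)=u(x,y)-\kappa\,u(x,cl)\mathbf 1_{\mathcal J}(x,y)\tag{2}$$
satisfies $\mathbb E_{\tilde P}\tilde u=\mathbb E_Pu/Z$.

*Proof.* Given $(x,y)$, the filter outputs the true pair with probability $p$. It outputs a false pair exactly when $(x,y)\in\mathcal J$, $g(x)\in Y$ and $y\notin Y$. For $(x,y)\in\mathcal J$, this has probability $p\kappa$. This proves (1), and the correction in (2) cancels its second term. ∎

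**Proposition 4.** Consider any class of predictors and a loss in $[0,B]$. Let $\mathfrak R_N$ be the supremum, over $N$ labeled points $z_i$, of $\mathbb E\sup_u|N^{-1}\sum_i\sigma_iu(z_i)|$, where $u$ ranges over the loss class and the $\sigma_i$ are random signs. Suppose $N=\lfloor pn/4\rfloor\ge\ln(2/\delta)$. With probability $1-\delta$, minimizing the mean of (2) on the first $N$ accepted examples gives estimation error at most
$$16\,\mathfrak R_N+8B\sqrt{\ln(2/\delta)/(2N)}.$$

*Proof.* By (F1) in Appendix A, at least $N$ examples are accepted with probability $1-\delta/2$. Symmetrize the two terms of (2) and apply McDiarmid's inequality. With probability $1-\delta/2$, the uniform deviation is at most $4\mathfrak R_N+2B\sqrt{\ln(2/\delta)/(2N)}$. The estimation error is at most $2Z$ times this. ∎

The optimal bound for classification error requires replacing $\mathcal H$ by a class built from the data.

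### 3.3 Candidate label lists

The first construction confines the correct predictions of an unknown hypothesis to short lists, most of which are singletons when the noise is low.

**Lemma 5.** Suppose an unknown $h\in\mathcal H$ and a given classifier $f_0$ both have error at most $\alpha_0=O(1)$ under a distribution $Q$. Put $\alpha_j=2^{-j}\alpha_0$. From $O((d_{DS}+\ln(1/\delta))/\alpha_J)$ draws one can construct lists $\{f_0(x)\}=\nu_0(x)\subseteq\dots\subseteq\nu_J(x)$ such that, with probability $1-O(\delta)$, for all $j\le J$,
$$Q(h(x)=y\notin\nu_j(x))\le\alpha_j,\qquad |\nu_j(x)|=O(4^j),\qquad Q(|\nu_j(x)|>1)=O(4^j\alpha_0).$$

The proof is in Appendix B.

### 3.4 Completing the sensitive region

Given lists, each hypothesis defines a partial binary function. It is positive where the hypothesis predicts $cl$, negative where it predicts a listed insensitive label, and undefined elsewhere. The correction in (2) creates noise even where this function is undefined, so we need to complete it without increasing its complexity.

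A collection of signed instances is *realizable* by a partial class if one member is defined and correct on all of them. A distribution is realizable if its support is. Write $\langle Q,\phi\rangle=\mathbb E_{(x,b)\sim Q}[b\,\phi(x)]$.

**Lemma 6.** Let $\mathcal B$ be a partial $\{\pm1\}$-valued class of VC dimension at most an integer $d\ge1$, and let $\Lambda\ge3$. From any $d\,\mathrm{pl}(\Lambda)$ auxiliary instances one can build a rule that assigns to each sequence $S$ of at most $d\Lambda$ instances a family $\mathcal W[S]$ of functions $\mathcal X\to\mathbb R$, with these properties.

(a) The functions are bounded by $\mathrm{pl}(\Lambda)$. They have $\exp(d\,\mathrm{pl}(\Lambda))$ descriptions, each using at most $d\,\mathrm{pl}(\Lambda)$ positions of $S$.

(b) For every realizable distribution $Q$ with instances in $S$, some $\phi\in\mathcal W[S]$ has $\langle Q,\phi\rangle\ge1/4$.

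(c) Fix $S$, and draw the auxiliary instances independently from $\mu$. With probability $1-e^{-d}$, for all $N$,
$$\mathbb E_{x\sim\mu^N,\sigma}\max_{\phi\in\mathcal W[S]}\Big|\sum_{i=1}^N\sigma_i\phi(x_i)\Big|=O(\sqrt{dN})+d\,\mathrm{pl}(\Lambda).$$

**Proof sketch.** We try to replace a representative sample of $Q$ by one that lies almost entirely in a much smaller auxiliary pool. If this succeeds, we recurse on that pool. If it fails, the obstruction is a function with substantial $Q$-mean and very small $\mu$-mean. That function gives a weak predictor of very small variance. Appendix C has the full proof.

### 3.5 Estimation error bound

Call $\mathcal H$ *nondegenerate* if two of its members agree at one instance and differ at another.

**Theorem 7.** Let $\mathcal H$ be nondegenerate with $d_{DS}<\infty$. Let $0<\epsilon,\delta\le1/32$ and $0\le\tau\le1$, and put $M=1+\lfloor\tau/\epsilon\rfloor$. Then
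$$\boxed{\,n_{\mathcal H}(\epsilon,\delta,\tau)=\Theta\left(\frac{K}{L\epsilon}\left[d_{DS}+M\Big(d_N+\frac{K-L}{K}\,v(M)+\ln\frac1\delta\Big)\right]\right).}$$

The two directions are proved in Appendices D and E.

For $\tau=0$, the optimal estimation error therefore has order
$$\frac{K\,(d_{DS}+\ln(1/\delta))}{Ln}.$$
For fixed $\tau>0$ and large $n$, it has order
$$\sqrt{\frac{K\tau}{Ln}\Big(d_N+\frac{K-L}{K}\,v(K)+\ln\frac1\delta\Big)}.$$
Between these regimes, the relevant list size grows like $\tau/\epsilon$. The endpoint $L=K$ is ordinary supervision, and there the concealed dimension drops out.

## 4 Example

We use products of the Cantor class of [15, 16]. Let $K=2^k$ with $k\ge2$, and identify $[K]$ with the subsets of $[k]$. On $\mathcal X=[d]\times[k]$, let $\mathcal H$ consist of the functions
$$h_{A_1,\dots,A_d}(i,t)=\begin{cases}cl,&t\in A_i,\\ A_i,&t\notin A_i,\end{cases}\qquad A_1,\dots,A_d\subseteq[k].$$
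Let $\mathcal H'$ be obtained by renaming $cl$ as the unused label $[k]$. Under full supervision the two classes pose the same problem.

**Corollary 8.** For $L\le K/2$, $\tau=1$, $\delta=1/32$ and $\epsilon\le1/32$,
$$n_{\mathcal H}=\Theta\Big(\frac{Kd}{L\epsilon^2}\ln\min\{K,1/\epsilon\}\Big),\qquad n_{\mathcal H'}=\Theta\Big(\frac{Kd}{L\epsilon^2}\Big).$$

*Proof.* In $\mathcal H$, an insensitive label determines its whole block, so a pseudo-cube uses at most one instance per block. Hence both classes have $d_N=d_{DS}=d$. To shatter $q$ instances of one block as in Definition 2, lists of size $2^{q-1}$ are necessary and sufficient. Thus $v(m)=d\min\{k,1+\lfloor\log_2m\rfloor\}$ for $\mathcal H$, while $v=0$ for $\mathcal H'$. Apply Theorem 7. ∎

## 5 Conclusion

The sample complexity of learning from concealed labels is determined by $K/L$, the two supervised dimensions, and the concealed dimension at the scale of noise over accuracy. Our learner is improper, uses the bound $\tau$, and need not be computationally efficient. Efficient learners for specific classes, and adaptation to $\tau$, remain open.

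## Appendix A. Auxiliary results

We use the following known facts, together with symmetrization and contraction [17].

**(F1)** Let $X_t\in[0,1]$ be adapted, with conditional means $m_t$. Each of
$$\sum X_t\le2\sum m_t+u,\qquad \sum m_t\le2\sum X_t+2u$$
fails with probability at most $e^{-u}$. This follows from $\mathbb Ee^{X}\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$.

**(F2)** [17] Consider functions bounded by $b$, with second moments at most $s$. For a family of size at most $e^u$, $u\ge1$, the Rademacher average and the expected uniform deviation on $N$ draws are $O(\sqrt{su/N}+bu/N)$. For any such family, finite or not, Talagrand's inequality bounds the uniform deviation by twice its expectation plus $O(\sqrt{su/N}+bu/N)$, with probability $1-e^{-u}$.

**(F3)** [8, Theorem 1; 16] A class of DS dimension at most $d$ has a rule $S\mapsto A_S$, independent of the order of $S$, that makes at most $d$ leave-one-out mistakes on each realizable sample. For a partial class, both the dimension and the rule use the patterns that are fully defined on the instances concerned [12].

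Consequently, let $S$ be the part of an i.i.d. $m$-sample on which a member $h$ is correct. By exchangeability,
$$\mathbb E\,Q(h(x)=y\ne A_S(x))\le d/(m+1).\tag{3}$$
In particular, every realizable distribution has a multiset $S$ of $4d$ support points for which $A_S$ has error at most $1/4$.

**(F4)** [16, 18] The graph dimension is the largest number of labeled instances on which every pattern of agreement with the labels occurs. It is at least the DS dimension. If each instance has at most $m$ possible labels, it is $O(d_N\ln(em))$. In particular, $v(m)=O(d_N\ln(em))$.

**Lemma 9.** (i) $v(2m)=O(v(m))$. (ii) The class $\mathcal H^{+r}$ of functions differing from a member of $\mathcal H$ on at most $r$ instances has DS dimension $O(d_{DS}+r)$.

*Proof.* Consider a partial class of DS dimension at most $d$, $d\ge1$, and a pseudo-cube on $q$ instances. Suppose that, on average over its vertices, the best member of the class is wrong or undefined at no more than $q/4$ instances. We claim that $q=O(d)$.

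Label uniformly drawn instances by a uniformly random vertex. Apply $A$ to all subsamples of $20d$ examples, in the spirit of [19]. By (3), the best resulting predictor has expected error at most $1/4+1/20$. By (F2), $O(d)$ further examples select one with expected error at most $0.35$.

On the other hand, given the other coordinates, each coordinate of the vertex is uniform on at least two labels. Any learner using $N$ examples therefore has expected error at least $(1-N/q)/2$. This proves the claim, and (ii) follows.

For (i), take $q=v(2m)\ge1$ instances as in Definition 2. Then $v(m)\ge1$. Replace each list longer than $m$ by a random $m$-subset. The witness of a uniformly random pattern loses its label at no more than $q/4$ instances in expectation. Fix sublists achieving this. They define a partial binary class of VC dimension at most $v(m)$, and the claim applies to the cube $\{\pm1\}^q$. ∎

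**Lemma 10.** Let $u\ge d_{DS}$, and suppose some member of $\mathcal H$ has $Q$-error at most $\eta$. From $2\lceil u/\eta\rceil$ draws one can learn a classifier of error at most $C_0\eta$ with probability $1-O(e^{-u})$, where $C_0\ge1$ is universal.

*Proof.* We use the voting argument of [20]. Assume $\eta<1$ and put $m=\lceil u/\eta\rceil$. Give the instances random tags, ignored by $\mathcal H$, from a set so large that the tags are distinct with probability $1-e^{-u}$. This does not change the DS dimension. By (F1), the tagged sample $z_1,\dots,z_{2m}$ is realizable by $\mathcal H^{+9u}$ with probability $1-2e^{-u}$. That class has a rule $A$ with leave-one-out bound $d'=O(u)$.

For $m<t\le2m$, let $X_t$ indicate that $z_{\le t}$ is realizable and $A_{z_{<t}}$ errs on $z_t$. Given the multiset $z_{\le t}$ and the sequence $z_{>t}$, its mean is at most $d'/t$. So (F1), applied backward in time, gives $\sum X_t=O(u)$. Applied forward, it shows that these $m$ predictors have average error $O(u/m)$. Output their plurality vote over $t$ and over the test tag. This at most doubles the error. ∎

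**Lemma 11.** Let $\mathcal E$ be a finite set of classifiers, and let $E$ be a known event with $Q(E)\le\alpha$. Let $\theta\ge2$ and $0<\lambda\le1/\theta$. From $N$ draws one can construct a list $\nu$ and a distribution on $\mathcal E$ under which each label in $\nu(x)$ is predicted at $x$ with probability at least $\lambda/2$. In particular, $|\nu(x)|\le2/\lambda$. For each fixed $f\in\mathcal E$, with probability $1-2e^{-u}$,
$$Q(E,\ f(x)=y\notin\nu(x))=O\Big(\frac{\ln|\mathcal E|}{N\ln\theta}+\theta\lambda\alpha+\frac uN\Big).$$

*Proof.* Start with unit weights. At round $t$, let $\nu^t(x)$ contain the labels predicted at $x$ by at least a $\lambda$-fraction of the weight. If $(x_t,y_t)\in E$ and $y_t\notin\nu^t(x_t)$, multiply the weight of each correct classifier by $\theta$. This multiplies the total weight by at most $1+\theta\lambda$.

By (F1), the number $m_f$ of updates of $f$ therefore satisfies
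$$m_f\ln\theta\le\ln|\mathcal E|+\theta\lambda(2N\alpha+u).$$
By (F1) again, $\sum_tQ(E,\ f(x)=y\notin\nu^t(x))\le2m_f+2u$. Let $\nu(x)$ contain the labels lying in at least half of the $\nu^t(x)$. Take the time average of the normalized weights as the distribution. ∎

The next lemma is a local form of the standard sample compression bound.

**Lemma 12.** Draw $N$ examples from $Q$, and keep those with instances in a fixed set $U$. Given the number kept, fix at most $e^u$ descriptions. Each names at most $u$ kept positions and turns the examples there into a subset of $U\times\mathcal Y$. With probability $1-2e^{-u}$, each resulting set that contains at most $u$ kept examples has probability at most $16u/N$.

*Proof.* Condition on which examples are kept, and let $N'$ be their number. For each description, apply (F1) with parameter $2u$ to the unnamed positions. If its set contains at most $u$ examples, its probability $q$ given $U$ satisfies $(N'-u)q\le6u$. Hence $N'q\le7u$. Finally, $NQ(U)\le2N'+2u$ by (F1). ∎

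## Appendix B. Proof of Lemma 5

Suppose $\nu_{j-1}$ has been constructed. Put
$$u=d_{DS}+\ln(1/\delta)+J-j,\qquad E=\{y\ne f_0(x)\},\qquad B=\{h(x)=y\notin\nu_{j-1}(x)\}\subseteq E.$$
Stage $j$ will use $O(u/\alpha_j)$ draws and fail with probability $O(e^{-u})$. These sum to the stated bounds.

If $Q(B)\le\alpha_j$, the first conclusion holds for any enlargement of $\nu_{j-1}$. The size bounds below do not depend on $B$. We may therefore assume $Q(B)>\alpha_j$.

Let $w=4C_0\alpha_0$. Under the mixture $(Q+wQ(\cdot\mid B))/(1+w)$, the error of $h$ is at most $\eta=\alpha_0/(1+w)$. Lemma 10, run on this mixture, would return $f$ with
$$Q(f(x)\ne y)\le C_0\alpha_0,\qquad Q(f(x)\ne y\mid B)\le1/4.\tag{4}$$

We simulate this run without knowing $B$. Toss the mixture coins in advance, and draw the $O(u/\alpha_0)$ examples assigned to $Q$. By (F1), the number of remaining positions is $k=O(u)$. Draw a pool of $O(u/\alpha_j)$ examples, large enough to contain $k$ points of $B$ by (F1). It contains $O(u2^j)$ points of $E$.

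Fill the remaining positions with every $k$-subsequence of these points of $E$, and run the learner each time. This gives $e^{O(uj)}$ classifiers. The run using the first $k$ points of $B$ coincides with a run on independent draws from the mixture, so it satisfies (4).

On $O(uj/\alpha_0)$ fresh draws, discard the classifiers with empirical error above $3C_0\alpha_0$. By (F1), the good classifier survives, and every survivor has error $O(\alpha_0)$. Let $\mathcal E$ consist of $f_0$ and the survivors.

Apply Lemma 11 with $\theta=2^j$, $\lambda=c4^{-j}$ and $N=\lceil Cu/\alpha_j\rceil$. Since $\ln|\mathcal E|/\ln\theta=O(u)$, suitable universal $c$ and $C$ make its bound at most $\alpha_j/2$. Set $\nu_j=\nu_{j-1}\cup\nu$. Then
$$Q(h(x)=y\notin\nu_j(x))\le\alpha_{j-1}/4+\alpha_j/2=\alpha_j.$$

The list grows by $O(4^j)$ labels. If $\nu(x)$ contains a label other than $f_0(x)$, a random member of $\mathcal E$ disagrees with $f_0$ at $x$ with probability at least $\lambda/2$. By Markov's inequality, such instances have mass $O(\alpha_0/\lambda)=O(4^j\alpha_0)$. Summing over the stages proves both size bounds. ∎

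## Appendix C. Proof of Lemma 6

**Parameters.** Let $a_0$ be a large universal integer, and set
$$a_{j+1}=a_j^{10},\qquad m_j=da_j^4,\qquad n_j=da_j^{14}.$$
Let $I\ge1$ be the least index with $a_I\ge\ln\Lambda$, so that $a_I=\mathrm{pl}(\Lambda)$. Split the auxiliary instances into blocks $S_0,\dots,S_{I-1}$ with $|S_{j-1}|=n_j$, and put $S_I=S$. Then $|S_j|\le de^{a_j}$ for every $j$.

Let $A$ be the rule (F3) for $\mathcal B$. We identify a signed multiset with its empirical distribution, and write $+$ for the union of multisets.

**Construction.** For each finite set $U$ of instances we define families $\mathcal V_j[U]$ and $\mathcal W_j[U]$, both increasing in $U$. Let $\mathcal W_0[U]=\mathcal V_0[U]$ consist of the functions $A_G$, where $G$ is a signed multiset over $U$ of size at most $4d$.

Let $j\ge1$, and let $T_0$ be a realizable signed multiset of size $m_j$. Let $\mathcal G(T_0)$ be the collection of realizable signed multisets $T$ over $\mathcal X$, of size $m_j$, such that
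$$|\langle T,\phi\rangle-\langle T_0,\phi\rangle|\le2/a_j\quad\text{for all }\phi\in\mathcal W_{j-1}[T].$$
Here $[T]$ refers to the set of instances of $T$. The collection contains $T_0$.

For a multiset $X$ of instances, define
$$\Gamma_{T_0}(X)=\min_{T\in\mathcal G(T_0)}|\mathrm{instances}(T)\setminus X|,$$
counting multiplicities. This is an integer in $[0,m_j]$, and adding one instance to $X$ lowers it by $0$ or $1$. With $S^t$ denoting the first $t$ entries of $S_{j-1}$, put
$$\psi_{T_0,X}(x)=\frac1{n_j}\sum_{t=0}^{n_j-1}\big[\Gamma_{T_0}(S^t+X)-\Gamma_{T_0}(S^t+X+x)\big]\in[0,1].$$

Let $\mathcal V_j[U]$ consist of the products $a_j\psi_{T_0,X}A_G$, where $T_0,X,G$ are over $U$, $|X|<m_j$ and $|G|\le4d$. A description whose $T_0$ is not realizable gives the zero function. Finally, set
$$\mathcal W_j[U]=\mathcal W_{j-1}[S_{j-1}]\cup\mathcal V_j[U],\qquad \mathcal W[S]=\mathcal W_I[S_I]=\bigcup_{j\le I}\mathcal V_j[S_j].$$
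The rule $\mathcal W_{j-1}[\cdot]$ uses only $S_0,\dots,S_{j-2}$. Hence **the function $\Gamma_{T_0}$ at level $j$ does not depend on $S_{j-1}$.**

**Proof of (a).** Functions at level $j$ are bounded by $a_j$. There are at most $(e(1+2|U|/m))^m$ signed multisets of size at most $m$ over $U$. So the logarithm of the number of descriptions in $\mathcal V_j[U]$ is
$$O\big(m_j\ln(e+|U|/d)\big).\tag{5}$$
For $U=S_j$ this is $O(da_j^5)$. Each description uses at most $3m_j$ positions.

**Proof of (b).** We show by induction that every realizable $Q$ with instance support $U\subseteq S_j$ admits $\phi\in\mathcal W_j[U]$ with
$$\langle Q,\phi\rangle\ge\gamma_j:=\tfrac12-7\sum_{i=1}^ja_i^{-0.9}.$$
For large $a_0$, every $\gamma_j$ is at least $1/4$. The case $j=0$ is (F3).

Let $j\ge1$. Call a multiset *typical* if its correlations are within $1/a_j$ of those of $Q$ on all of $\mathcal W_{j-1}[S_j\cup S_{j-1}]$. By (5), this family has log-size $O(da_j^{1.4})$, with a constant independent of $a_0$. Its members are bounded by $a_j^{0.1}$. By Hoeffding's inequality, $T\sim Q^{m_j}$ fails to be typical with probability at most
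$$2\exp\big(O(da_j^{1.4})-da_j^{1.8}/2\big)\le1/a_j.$$
Fix a typical outcome $T_0$. Every typical outcome belongs to $\mathcal G(T_0)$.

*Case 1: some $X$ over $U$ with $|X|<m_j$ has $\mathbb E_Q\psi_{T_0,X}\ge1/a_j$.* Reweight $Q$ by $\psi_{T_0,X}$. By (F3), some $A_G$ has correlation at least $1/2$ under the reweighted distribution. Then $\langle Q,a_j\psi_{T_0,X}A_G\rangle\ge1/2$.

*Case 2: there is no such $X$.* Draw $T\sim Q^{m_j}$, and add its instances one at a time. Telescoping gives
$$\frac1{n_j}\sum_t\mathbb E\big[\Gamma_{T_0}(S^t)-\Gamma_{T_0}(S^t+T)\big]\le m_j/a_j.$$
Also $\mathbb E\,\Gamma_{T_0}(S^t+T)\le m_j/a_j$, because this quantity vanishes when $T$ is typical. By monotonicity, $\Gamma_{T_0}(S_{j-1})\le2m_j/a_j$.

Thus some $T'\in\mathcal G(T_0)$ has all but a $2/a_j$ fraction of its instances in $S_{j-1}$. Apply the induction hypothesis to the uniform distribution on those entries. It gives a function
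$$\phi\in\mathcal W_{j-1}[T']\cap\mathcal W_{j-1}[S_{j-1}]\subseteq\mathcal W_j[U]$$
with correlation at least $\gamma_{j-1}$ on them.

Passing to all of $T'$ loses at most $4a_{j-1}/a_j=4a_j^{-0.9}$. Passing from $T'$ to $T_0$ loses at most $2/a_j$, since $T'\in\mathcal G(T_0)$. Passing from $T_0$ to $Q$ loses at most $1/a_j$, since $T_0$ is typical. Hence $\langle Q,\phi\rangle\ge\gamma_j$.

**Proof of (c).** Fix $j\ge1$, and condition on all blocks except $S_{j-1}$. Fix $T_0$ and $X$ over $S_j$. The decrements $\Gamma_{T_0}(S^t+X)-\Gamma_{T_0}(S^{t+1}+X)$ sum to at most $m_j$. Their conditional means sum to $n_j\mathbb E_\mu\psi_{T_0,X}$.

By (F1), (5) and a union bound, with probability $1-e^{-d-j}$, all such pairs satisfy
$$\mathbb E_\mu\psi_{T_0,X}=O(da_j^5/n_j)=O(a_j^{-9}).$$
Every member of $\mathcal V_j[S_j]$ then has second moment $O(a_j^{-7})$. By (F2), level $j$ contributes $O(\sqrt{dN}/a_j+da_j^6)$ to the expectation in (c). Level $0$ has log-size $O(d)$ and contributes $O(\sqrt{dN}+d)$. Sum over the levels. ∎

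## Appendix D. Proof of Theorem 7: upper bound

Increase $\tau$ to $M\epsilon$, keeping $M$ fixed. Fix $h\in\mathcal H$ with $R(h)\le\inf_{\mathcal H}R+\epsilon\le2\tau$. Write $\mathrm{pl}=\mathrm{pl}(M)$, and put
$$D=d_N+\lceil\ln(1/\delta)\rceil,\qquad N_1=\Big\lceil\frac{DM}\epsilon\Big\rceil,\qquad N_*=\Big\lceil\frac{d_{DS}+M(D+\kappa v(5M))}{\epsilon}\Big\rceil.$$
Note that $D\,\mathrm{pl}/\epsilon=O(N_1)$ and $N_1\le N_*$.

We achieve excess risk $O(\epsilon)$ with probability $1-O(\delta)$ from $O(N_*)$ accepted examples. By Lemma 3 and (F1), these require $O(N_*/p)$ concealed examples. Rescaling $\epsilon$ and $\delta$ and applying Lemma 9(i) then proves the upper bound.

Each step uses fresh draws and is analyzed given the success of the earlier steps. If a stated size bound fails, the learner stops with an arbitrary output.

**Step 1: choosing the filter.** First filter with the constant guess $1$. Replace each output labeled $cl$ by a dummy example on which all hypotheses are correct. This leaves the DS dimension unchanged, and $h$ has error at most $2\tau$. Run Lemma 10, and replace any prediction $cl$ by $1$. The resulting $g:\mathcal X\to[K]$ satisfies
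$$P(\mathcal J)=O(\tau).$$

From now on we filter with this $g$, so draws have law $\tilde P$. The $\tilde P$-error of $h$ is $O(\tau)$. Lemma 10 gives a classifier $f_0$ of $\tilde P$-error $O(\tau)$. Let $\alpha_0=\Theta(\tau)$ bound both errors.

Apply Lemma 5 with $J=\lceil\log_2(2M)\rceil$, so that $\alpha_J=\Theta(\epsilon)$. Put $U_j=\{x:|\nu_j(x)|>1\}$.

**Step 2: one-sided covers.** Let $\mathcal N_0=\{f_0\}$. For $1\le j\le J$, we construct a family $\mathcal N_j$ of log-size $O(Dj^3)$ containing a classifier $f_j$ with
$$\tilde P(h(x)=y\ne f_j(x))=O(\alpha_j).$$

Declare each hypothesis undefined where its label is outside $\nu_j(x)$. By (F4), this partial class has DS dimension at most some integer $d'=\Theta(Dj)$. Let $A$ be its rule from (F3).

Draw $\lceil Dj^3/\alpha_j\rceil$ examples, and keep those in $U_j$. By (F1), $O(Dj^38^j)$ are kept. Let $\mathcal N_j$ consist of the plurality votes of $O(j)$ predictors $A_G$, each trained on a multiset of at most $4d'$ kept examples. Outside $U_j$, set these votes equal to $f_0$. Counting multisets gives the stated size.

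Consider the kept examples with $h(x)=y\in\nu_j(x)$. By (F3) and the minimax theorem, some mixture of the $A_G$ is correct with probability at least $3/4$ on each of them. Sampling from this mixture shows that some vote errs on at most an $8^{-j}$ fraction of them. Lemma 12 with $u=O(Dj^3)$, together with Lemma 5, gives the claim.

Over all $j$, this step uses $D\,\mathrm{pl}/\epsilon$ draws and fails with probability $O(\delta)$.

**Step 3: lists of size $O(M)$.** Apply Lemma 11 to $\mathcal N_J$, with $E=\{y\ne f_0(x)\}$, $\theta=2$, $\lambda=1/(2M)$, $u=D$ and $N=N_1$. Add $f_0(x)$ to the resulting list, and remove $cl$. This gives $\nu(x)\subseteq[K]$ with
$$|\nu(x)|\le5M,\qquad \tilde P\big(h(x)=y\notin\nu(x)\cup\{cl\}\big)=O(\epsilon).$$

**Step 4: the sensitive region.** For $h'\in\mathcal H$, let $b_{h'}(x)$ be $+1$ if $h'(x)=cl$, $-1$ if $h'(x)\in\nu(x)$, and undefined otherwise. This class has VC dimension at most
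$$d:=v(5M)+D\le D\,\mathrm{pl}.$$

Put $U=U_J$. Draw $N_1$ examples, and let $S$ list their instances in $U$. Since $\tilde P(U)=O(M^3\epsilon)$, (F1) gives $|S|\le d\Lambda$ with $\Lambda=O(M^4)$.

Apply Lemma 6. As auxiliary instances, take the first ones whose examples lie in $\mathcal J$ among $d\,\mathrm{pl}/\epsilon$ further draws, padding arbitrarily if there are too few. Parts (a) and (b) always hold. If $P(\mathcal J)\ge\epsilon$, then with probability $1-O(\delta)$ no padding is needed and (c) holds for $\mu=\mu_g/P(\mathcal J)$.

Let $\mathcal C$ consist of the functions $\frac12+4\bar\phi$, clipped to $[0,1]$, where $\bar\phi$ is an average of $\mathrm{pl}$ members of $\mathcal W[S]$.

By (b) and minimax, some mixture has margin at least $1/4$ for $b_h$ at every entry of $S$ where $b_h$ is defined. By Hoeffding's inequality, some sampled average has margin at least $1/8$ at all but $|S|/\Lambda\le d$ of these entries. Lemma 12 now gives $c^*\in\mathcal C$ with
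$$\tilde P\big(x\in U,\ b_h(x)\text{ defined},\ c^*(x)\ne\mathbf 1[h(x)=cl]\big)\le d\,\mathrm{pl}/N_1=O(\epsilon).$$

For $c\in\mathcal C$ and $f\in\mathcal N_J$, define a randomized classifier $F_{c,f}$. Outside $U$, it predicts $f_0(x)$. On $U$, it predicts $cl$ with probability $c(x)$. Otherwise it predicts $f(x)$, with $cl$ replaced by $1$. Let $\mathcal F$ be this family, which has log-size $D\,\mathrm{pl}$.

Let $\ell_F(x,y)$ be the probability that $F$ errs on $(x,y)$. Steps 2–4 show that $F^*=F_{c^*,f_J}$ satisfies
$$\mathbb E_{\tilde P}\big[\mathbf 1[h(x)=y]\,\ell_{F^*}\big]=O(\epsilon).$$

**Step 5: localization.** Write $\bar R=R/Z$ and $\rho(F,F')=\mathbb E_P|\ell_F-\ell_{F'}|/Z$. Since $P/Z\le\tilde P$, we have $\bar R(F^*)\le\bar R(h)+O(\epsilon)$. Checking the two values of $\ell_h$ gives
$$\rho(F,h)=\frac2Z\,\mathbb E_P\big[\mathbf 1[h(x)=y]\,\ell_F\big]+\bar R(h)-\bar R(F).\tag{6}$$

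Use (2) on $N_1$ draws to estimate all risks and pairwise distances in $\mathcal F^+=\mathcal F\cup\bigcup_j\mathcal N_j$. For a quantity of true value $r$, the summands have second moment $O(r+\tau)$. Apply Bernstein's inequality and a union bound. Since $D\,\mathrm{pl}/N_1=O(\epsilon)$, each estimate has error $O(\sqrt{(r+\tau)\epsilon})$. In particular, if either the value or its estimate is at most $O(\tau)$, the error is $O(\zeta)$, where $\zeta=\tau/\sqrt M$.

Let $F_1$ minimize the estimated risk over $\mathcal F^+$. Then
$$\bar R(F_1)\le\min_{\mathcal F^+}\bar R+O(\zeta)=O(\tau).$$

Put $J'=\lceil J/2\rceil$, so that $\alpha_{J'}=\Theta(\zeta)$. Let $\mathcal F'$ contain the $F\in\mathcal F$ whose estimated distance to $\mathcal N_j$ is at most $C\alpha_j$ for all $0\le j\le J'$, where $C$ is a large constant. Their true distances are $O(\alpha_j)$. Taking $j=0$ shows that their risks are $O(\tau)$.

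Suppose $\bar R(F_1)>\bar R(h)$. Then every member of $\mathcal F^+$ has risk at least $\bar R(h)-O(\zeta)$. By (6), $\rho(F^*,h)=O(\zeta)$ and $\rho(f_j,h)=O(\alpha_j)$ for $j\le J'$. Hence $F^*\in\mathcal F'$.

In either case, $\mathcal F'\cup\{F_1\}$ contains a classifier with $\bar R\le\bar R(h)+O(\epsilon)$.

**Step 6: selection.** On $N=N_*$ draws, let $\hat F$ minimize the mean of $\tilde\ell_F$ over $\mathcal F'\cup\{F_1\}$. For the analysis, mark each draw as genuine or spurious according to the two terms of (1). Then
$$\tilde\ell_F=\mathbf 1_{\rm gen}\,\ell_F(x,y)+\mathbf 1_{\rm spur}\,\ell_F(x,cl)-\kappa\mathbf 1_{\mathcal J}\,\ell_F(x,cl).\tag{7}$$
We bound the expected uniform deviation of each term over $\mathcal F'$.

For the first term, chain each $F$ through its nearest members of $\mathcal N_0,\dots,\mathcal N_{J'}$. The $j$-th links have second moment $O(\alpha_j)$ and log-count $O(D(j+1)^3)$. The final links, which end at $F$, have second moment $O(\zeta)$ and log-count $D\,\mathrm{pl}$. Since $N\ge D\tau/\epsilon^2$, (F2) gives
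$$O\Big(\sum_{j\le J'}\sqrt{\frac{\tau2^{-j}D(j+1)^3}{N}}+\sqrt{\frac{\zeta D\,\mathrm{pl}}N}+\frac{D\,\mathrm{pl}}N\Big)=O(\epsilon).$$

If $P(\mathcal J)<\epsilon$, the other two terms have envelopes of mean at most $\epsilon$. Otherwise, note that $\ell_F(x,cl)$ equals $1-c(x)$ on $U$ and does not depend on $F$ elsewhere. The spurious draws and the draws in $\mathcal J$ both have instance law $\mu$. Their expected numbers are $O(\kappa\tau N)$ and $O(\tau N)$, respectively.

Symmetrize, and condition on these numbers. Contraction removes the clipping, and passing to a convex hull does not change a Rademacher average. Lemma 6(c) and Jensen's inequality then bound both terms by
$$O\Big((\sqrt\kappa+\kappa)\sqrt{\frac{\tau d}N}+\frac{d\,\mathrm{pl}}N\Big)=O(\epsilon),$$
because $N\ge\kappa\tau d/\epsilon^2$.

All the functions $\tilde\ell_F$, including $\tilde\ell_{F_1}$, have second moment $O(\tau)$. By (F2), their uniform deviation is $O(\epsilon)$ with probability $1-\delta$. Therefore $R(\hat F)\le R(h)+O(\epsilon)$.

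**Step 7: removing randomization.** If $\hat F=F_{c,f}$, let $F^\theta$ be obtained by replacing $c$ with $\mathbf 1[c\ge\theta]$. Averaging over $\theta\in(0,1]$ shows that some $\theta^*$ has $R(F^{\theta^*})\le R(\hat F)$. Choose $\hat\theta$ by minimizing the mean of (2) on $N_*$ fresh draws.

Put $\tau_1=\max\{\tau,2\bar R(F^{\theta^*})\}=\Theta(\tau)$ and $\Theta_i=\{\theta:\bar R(F^\theta)\le2^i\tau_1\}$ for $i\ge0$. On $\Theta_i$, the differences $\tilde\ell_{F^\theta}-\tilde\ell_{F^{\theta^*}}$ have second moment $O(2^i\tau)$. On each side of $\theta^*$, they are restrictions of one function to nested sets, so their envelope has the same bound.

After sorting the sample by $c$, the symmetrized sums are partial sums. Doob's inequality bounds the expected uniform deviation by $O(2^{i/2}\epsilon)$. By (F2), with probability $1-O(\delta)$, the deviation on every $\Theta_i$ is $O(2^{i/2}(i+1)\epsilon)$.

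Let $i$ be least with $\hat\theta\in\Theta_i$. The excess of $\bar R(F^{\hat\theta})$ over $\bar R(F^{\theta^*})$ is at most this deviation. If $i\ge1$, it is also at least $2^{i-2}\tau$. Hence $i=O(1)$, and the excess is $O(\epsilon)$. ∎

## Appendix E. Proof of Theorem 7: lower bound

We use Assouad's method on pseudo-cubes, as in the supervised lower bounds of [9].

**A testing principle.** Index distributions $P_b$ by the vertices of a $q$-dimensional pseudo-cube. Give each of $x_1,\dots,x_q$ mass $w/q$, with a label law depending only on $b_i$. Give the remaining mass to an anchor instance with a fixed label. Suppose that:

- some member of $\mathcal H$ is Bayes optimal for each $P_b$;
- for neighbors in direction $i$, the two conditional excess risks of any prediction at $x_i$ sum to at least $\Delta$, where $w\Delta=8\epsilon$;
- the sample laws of neighbors are within total variation $1/2$.

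Truncate each conditional excess risk at $\Delta$. For two neighbors, the learner's expected truncated risks at $x_i$ sum to at least $\Delta/2$. Average over the pairs in each set of vertices agreeing outside $i$, and then over $i$. For some $b$, the mean truncated risk over the $q$ instances has expectation at least $\Delta/4$. It therefore exceeds $\Delta/8$ with probability at least $1/8$, and then the excess risk exceeds $\epsilon$. So the learner fails.

Below, the anchor is obtained by fixing one coordinate of a shattered set, and we omit any construction with $q\le0$.

**The DS term.** Take $q=d_{DS}-1$, deterministic labels, $w=8\epsilon$ and $\Delta=1$. Observations under neighbors can be coupled to agree unless $x=x_i$ and $Y$ contains one of their two labels at $x_i$. This has probability at most $2pw/q$. Hence
$$n=\Omega\big((d_{DS}-1)/(p\epsilon)\big).$$

**The Natarajan term.** Suppose $\tau\ge16\epsilon$. Take $q=d_N-1$, $w=\tau$ and $\Delta=8\epsilon/\tau\le1/2$. At $x_i$, give the two shattered labels probabilities $(1\pm\Delta)/2$. The optimal risk is at most $\tau$.

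The two label laws have KL divergence at most $4\Delta^2$. The responses coincide unless $Y$ contains one of the two labels. So the divergence per example is at most $8p\Delta^2w/q$. Pinsker's inequality gives
$$n=\Omega\big(\tau(d_N-1)/(p\epsilon^2)\big).$$

**The concealed term.** Again suppose $\tau\ge16\epsilon$, and keep $w$ and $\Delta$. Put $m=\min\{K,\lfloor\tau/(16\epsilon)\rfloor\}$ and $q=v(m)-1$. Label the anchor $cl$, and pad each list $\Lambda_i$ to size exactly $m$. At $x_i$, use the two laws
$$P_\pm(cl)=\frac{1\pm m\Delta}{m+1},\qquad P_\pm(a)=\frac{1\mp\Delta}{m+1}\quad(a\in\Lambda_i).$$
These are valid because $m\Delta\le1/2$.

Under $P_+$, the label $cl$ is best by a margin $\Delta$. Under $P_-$, every label of $\Lambda_i$ is optimal and beats $cl$ by $\Delta$. Definition 2 thus supplies a Bayes optimal hypothesis, of risk at most $\tau$.

Condition on $Y$, and let $k=|Y\cap\Lambda_i|$. A label is revealed with probability $r_\pm=k(1\mp\Delta)/(m+1)$, and it is then uniform on $Y\cap\Lambda_i$. The conditional KL divergence is zero if $k=0$. Otherwise it is at most
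$$\frac{(r_--r_+)^2}{r_+(1-r_+)}\le\frac{8\Delta^2k}{m+1-k}.$$
By Vandermonde's identity,
$$\mathbb E\,\frac{k}{m+1-k}=\binom KL^{-1}\sum_{k=1}^m\binom m{k-1}\binom{K-m}{L-k}\le\frac{L}{K-L+1}.$$
Multiplying by the mass $w/q$ and applying Pinsker's inequality gives
$$n=\Omega\Big(\frac{K-L}{L}\cdot\frac{\tau\,(v(m)-1)}{\epsilon^2}\Big).$$
Here $v(m)=\Omega(v(M))$, by Lemma 9(i) and the constancy of $v$ beyond $K$.

**The confidence term.** Nondegeneracy supplies an anchor and one further instance, so the first two constructions are available with $q=1$. No classifier is $\epsilon$-optimal under both resulting distributions. A successful learner therefore requires $1-\mathrm{TV}\le2\delta$ for the two sample laws.

In the deterministic construction, $1-\mathrm{TV}\ge(1-16p\epsilon)^n$. When $\tau\ge16\epsilon$, the noisy construction and the Bretagnolle–Huber inequality give $1-\mathrm{TV}\ge\frac12\exp(-512np\epsilon^2/\tau)$. Together these imply
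$$n=\Omega\big(M\ln(1/\delta)/(p\epsilon)\big).$$

This last bound absorbs the three offsets $-1$ above. If $\tau<16\epsilon$, then $M\le16$, and (F4) shows that the Natarajan and concealed terms are dominated by the DS term. Taking the largest of the bounds completes the proof. ∎
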